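\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Conditional Entropy Jumps and Asymptotic Gaussianity:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Main Theorem of Ma, Yao, Yuan and Zhang, on which their entropic conditional central limit theorem and their analysis of Hadamard compression rest. It concerns real random variables with side information, with bounded mean conditional Fisher information and uniformly integrable conditionally centered squares. If the mean conditional entropies converge and the mean entropy jumps tend to zero, then the conditional laws approach Gaussian laws of one deterministic variance. The proof combines Rioul's change of variables with an elementary estimate for one function on the line. It needs no Gaussian smoothing, no compactness argument and no characterization of equality cases. It also removes two of the original assumptions, gives convergence of the KL-divergence in mean, and can be made quantitative.
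\end{abstract}

\section{Introduction}

\subsection{Entropy Jump and Gaussianity}
Let $X$ be a real random variable with finite variance and absolutely continuous density $f$. Its differential entropy, Fisher information and tail variance are
\[
h(X)=-\int f\log f,\qquad J(X)=\int_{\{f>0\}}\frac{(f')^2}{f},\qquad
L_X(R)=\E\big[(X-\E X)^2\one_{\{|X-\E X|\ge R\}}\big].
\]
Its KL-divergence from the Gaussian law of the same mean and variance is
\begin{equation}\label{D}
D(X)=\tfrac12\log\big(2\pi e\V(X)\big)-h(X)\ge0 .
\end{equation}
For independent $X_1,X_2$ and $\lambda\in(0,1)$, put $X_1*_\lambda X_2=\lambda X_1+\sqrt{1-\lambda^2}\,X_2$. By the Shannon--Stam inequality \cite{Stam}, the \emph{entropy jump}
\[
h(X_1*_\lambda X_2)-\lambda^2h(X_1)-(1-\lambda^2)h(X_2)
\]
is nonnegative. Entropy therefore increases along dyadic normalized sums of i.i.d.\ variables, and Barron (1986) \cite{Barron} proved that, once finite, it tends to the Gaussian value. Carlen and Soffer (1991) \cite{CS} showed that, for variables of unit variance with uniform bounds on $J$ and $L$, a small jump forces $D$ to be small. Their argument is by compactness.

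\subsection{Conditional Entropy Jump}
Ma, Yao, Yuan and Zhang (2024) \cite{MYYZ} studied pairs $(X_n,Y_n)$ for which the mean conditional entropy moves at each step, up or down, by exactly the mean conditional jump. Such pairs arise from normalized sums with side information and from the iterated Hadamard transform. Their Main Theorem says that, under regularity conditions, convergence of these entropies forces the conditional laws to become Gaussian and the conditional variances to become deterministic. Ye, Yao, Yuan and Wang (2026) \cite{YYYW} built on that work to obtain a finite-entropy criterion for the entropic conditional central limit theorem.

The proof in \cite{MYYZ}, the only one we know of, extends the Carlen--Soffer theorem to unequal variances. It smooths the densities by the Ornstein--Uhlenbeck semigroup, proves that the smoothed class is compact in a weighted $L^1$ space, and proves that entropy is continuous on that class. It uses de Bruijn's identity and the equality case of the Fisher information inequality. Finally it constructs a likely set of values of $Y_n$ on which all the bounds are uniform.

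\subsection{Transport Method}
Rioul (2017) \cite{Rioul} proved the Shannon--Stam inequality by writing each variable as a monotone function of a Gaussian and rotating the two Gaussians. Courtade, Fathi and Pananjady (2018) \cite{CFP} used the transport method to obtain stability estimates under log-concavity assumptions.

The work closest in method to ours is that of El Fartass, Gavalakis and Kontoyiannis (2026) \cite{EGK}. Without conditioning and for $\lambda^2=1/2$, they deduce from Rioul's argument and Jensen's inequality that a vanishing jump makes the Jacobian of the transport map asymptotically constant in probability. They then use rearrangements and Christ's stability theorem for Young's inequality to prove $L^1$ stability, in every dimension and without moment or Fisher information assumptions.

\section{Paper Structure and Main Results}
Section \ref{sec:main} proves the Main Theorem of \cite{MYYZ} in a slightly stronger form (Theorem \ref{main}). Let $T$ be the increasing map that sends the conditional law of $X$ given $Y$ to the standard Gaussian law. The proof has three steps.
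\begin{enumerate}
\item A small mean jump makes $T'(X)$ close in probability to a constant $1/s$. This is a conditional version of the first step of \cite{EGK}. The constant does not depend on $Y$, so the concentration of the conditional variance will need no separate argument.
\item The Fisher information bound makes $g(T)(sT'-1)$ uniformly small, where $g$ is the standard Gaussian density. By the mean value theorem, $T$ is then nearly affine.
\item Uniform integrability gives the limit of the variances, and \eqref{D} gives that of $D$.
\end{enumerate}
The second step is our Key Lemma (Lemma \ref{key}), and it takes the place of the compactness argument. The conclusion of the first step would not suffice alone. Indeed, if a standard Gaussian density is cut at its median and the halves are pulled apart, then still $T'(X)=1$ almost surely. The Key Lemma shows that bounded Fisher information excludes such gaps.

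Section \ref{sec:rate}, which is not needed for the Main Theorem, keeps track of the constants and obtains an explicit bound (Theorem \ref{rate}).

\section{Main Theorem and Key Lemma}\label{sec:main}

\subsection{Statement of Main Theorem}
In a pair $(X,Y)$, the variable $X$ is real and $Y$ may be a vector. As in \cite{MYYZ}, the symbols $h(X|Y)$, $J(X|Y)$, $\V(X|Y)$, $D(X|Y)$ and $L_{X|Y}(R)$ denote functionals of the conditional law, so they are random variables depending on $Y$. A prime denotes an independent copy when placed on a random variable, and a derivative when placed on a function. We write $g$ and $\Phi$ for the density and distribution function of a standard Gaussian variable $G$, with $g(\pm\infty)=0$. Thus $h(G)=\frac12\log2\pi e$. We also write $\mu=\sqrt{1-\lambda^2}$.

\begin{theorem}[Main Theorem]\label{main}
Let $(X_n,Y_n)$, $n\ge1$, be random pairs such that $X_n$ has, almost surely, an absolutely continuous conditional density given $Y_n$. Suppose that there are a constant $J_0<\infty$ and a real function $l$ decreasing to $0$ such that, for all $n$,
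\begin{enumerate}
\item $\E J(X_n|Y_n)\le J_0$;
\item $\E L_{X_n|Y_n}(R)\le l(R)$ for all $R\ge0$.
\end{enumerate}
Fix $\lambda\in(0,1)$, let $(X_n',Y_n')$ be an independent copy of $(X_n,Y_n)$, and set
\[
h_n=\E h(X_n|Y_n),\qquad \delta_n=\E h(X_n*_\lambda X_n'|Y_n,Y_n')-h_n .
\]
If $\lim_n h_n$ exists and $|h_{n+1}-h_n|=\delta_n$ for all $n$, then there is $\sigma\in(0,\infty)$ such that
\begin{gather}
h_n\to\tfrac12\log(2\pi e\sigma^2),\label{c1}\\
\E\big|\V(X_n|Y_n)-\sigma^2\big|\to0,\label{c2}\\
\E D(X_n|Y_n)\to0.\label{c3}
\end{gather}
\end{theorem}

\begin{remark}
This contains all of \cite[Theorem 3.1]{MYYZ}. Its conclusions are \eqref{c1} together with
\[
D(X_n|Y_n)\xrightarrow{\text{Pr.}}0,\qquad
\E\big|\V(X_n|Y_n)-\E\V(X_n|Y_n)\big|\to0,\qquad
\E\V(X_n|Y_n)\to\sigma^2 .
\]
The first follows from \eqref{c3} by Markov's inequality, and the other two follow from \eqref{c2} by the triangle inequality. That theorem also assumes $\V(X_n|Y_n)\ge a>0$ and, for the two limits involving $\sigma$, uniform integrability of $\{h(X_n|Y_n)\}$. We need neither assumption.
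\end{remark}

\subsection{Key Lemma and its Proof}
Call $X$ \emph{regular} if it has an absolutely continuous density $f$, finite variance and finite Fisher information. We first record two routine facts about such a variable.

Put $\rho=f'/f$ on $\{f>0\}$ and $\rho=0$ elsewhere, so that $J(X)=\E\rho(X)^2$. Every zero of $f$ is a minimum, so $f'=\rho f$ almost everywhere, and $\int|f'|\le\sqrt{J(X)}$. Hence $f$ vanishes at $\pm\infty$ and $\|f\|_\infty\le\sqrt{J(X)}$.

Next, any variable $X$ with bounded density $f$ and finite variance satisfies
\begin{equation}\label{finite}
\E|\log f(X)|\le\|f\|_\infty+2+\V(X).
\end{equation}
This follows from $\log f\le\|f\|_\infty$ and $-\log f\le\bar g/f-\log\bar g$, where $\bar g=g(\cdot-\E X)$. It applies also to $X_1*_\lambda X_2$ for independent regular $X_1,X_2$, since the density of that sum is at most $\sqrt{J(X_1)}/\lambda$.

For regular $X$ with distribution function $F$, define
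\[
T=\Phi^{-1}\circ F:\R\to[-\infty,\infty].
\]
Then $T(X)$ is standard Gaussian. On the open interval $I=\{0<F<1\}$, which contains $\{f>0\}$, the map $T$ is nondecreasing and $C^1$, with $T'=f/g(T)$. In particular $\log T'(X)$ is integrable, and
\begin{equation}\label{logT}
\E\log T'(X)=h(G)-h(X).
\end{equation}

\begin{lemma}[Key Lemma]\label{key}
Let $X$ be regular, let $s>0$, and put $u=sf-g(T)$. Then for every $\epsilon>0$,
\begin{equation}\label{sup}
\|u\|_\infty\le\epsilon+\big(1+s\sqrt{J(X)}\big)\,\P\big(|sT'(X)-1|>\epsilon\big)^{1/2}.
\end{equation}
Moreover, for all $x,z\in I$,
\begin{equation}\label{chord}
\big|s\big(T(x)-T(z)\big)-(x-z)\big|\le\frac{\|u\|_\infty\,|x-z|}{\min\{g(T(x)),\,g(T(z))\}} .
\end{equation}
\end{lemma}

\begin{proof}
The function $u$ is continuous, and it vanishes outside $I$ and at $\pm\infty$. On $I$ it is locally absolutely continuous. Since $g(T)T'=f$ and $g'(t)=-tg(t)$, we have on $I$
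\begin{equation}\label{two}
u=g(T)(sT'-1),\qquad u'=(s\rho+T)f\quad\text{a.e.}
\end{equation}
Suppose $|u(x)|>\epsilon$, and let $x_0$ be the largest point below $x$ with $|u(x_0)|=\epsilon$. Then $|u|>\epsilon$ on $(x_0,x]$ and $[x_0,x]\subset I$. Thus
\[
|u(x)|\le\epsilon+\int_{x_0}^x|u'|\le\epsilon+\E\big[|s\rho(X)+T(X)|\,\one_{\{|u(X)|>\epsilon\}}\big].
\]
The $L^2$ norm of $s\rho(X)+T(X)$ is at most $s\sqrt{J(X)}+1$, and $|u(X)|\le|sT'(X)-1|$ because $g\le1$. The Cauchy--Schwarz inequality gives \eqref{sup}.

Since $T$ is monotone and $g$ is unimodal, $g(T)\ge\min\{g(T(x)),g(T(z))\}$ between $x$ and $z$. Now \eqref{chord} follows from the first identity in \eqref{two} and the mean value theorem.
\end{proof}

The other ingredient is Rioul's inequality \cite{Rioul}. We prove it using the maps towards the Gaussian, which allows the densities to vanish.

\begin{lemma}\label{rioul}
Let $X_1,X_2$ be independent and regular, with densities $f_1,f_2$ and maps $T_1,T_2$. Then
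\begin{equation}\label{jump}
h(X_1*_\lambda X_2)+h(G)\ge h(X_1)+h(X_2)+\E\log\big(\mu^2T_1'(X_1)+\lambda^2T_2'(X_2)\big).
\end{equation}
\end{lemma}

\begin{proof}
On the open set $\{f_1>0\}\times\{f_2>0\}$, consider the $C^1$ map
\[
\Psi(x_1,x_2)=\big(\lambda x_1+\mu x_2,\ -\mu T_1(x_1)+\lambda T_2(x_2)\big).
\]
Its Jacobian is $\mu^2T_1'(x_1)+\lambda^2T_2'(x_2)>0$. It is also injective. Indeed, keeping its first coordinate fixed forces $x_1$ and $x_2$ to move in opposite directions, and this changes its second coordinate because $T_i$ is strictly increasing on $\{f_i>0\}$.

Let $(S,W)=\Psi(X_1,X_2)$. By the change of variables formula, the joint entropy $h(S,W)$ equals the right side of \eqref{jump}. It is finite, since the logarithm there lies between $\log T_1'(X_1)$ and $\log T_2'(X_2)$. But $S=X_1*_\lambda X_2$ and $W$ is standard Gaussian. So \eqref{jump} is the subadditivity inequality $h(S)+h(W)\ge h(S,W)$.
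\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:proof}
Put $Z_n=\V(X_n|Y_n)$. Condition 2 gives $\E Z_n\le l(0)$, so with condition 1 the conditional laws are almost surely regular. Averaging \eqref{finite} shows that the entropies and logarithms below are integrable and that $h_n$ is bounded. Its limit is therefore finite, so $\delta_n\to0$ and
\[
s_n:=e^{h_n-h(G)}\to\sigma\in(0,\infty).
\]
This defines $\sigma$ and gives \eqref{c1}.

Let $T_n$ and $u_n$ be the functions $T$ and $u$ for the conditional law of $X_n$ given $Y_n$, with $s=s_n$. They are random functions, determined by $Y_n$. They are jointly measurable because the conditional density is, and $\|u_n\|_\infty$ is a supremum over the rationals.

\medskip\noindent\emph{Step 1: the slope is nearly constant.}
Put $B_n=s_nT_n'(X_n)$. By \eqref{logT}, $\E\log B_n=0$. Let $B_n'$ be the independent copy of $B_n$ built from $(X_n',Y_n')$. Apply Lemma \ref{rioul} given $(Y_n,Y_n')$ and take expectations. This gives the first inequality in
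\begin{equation}\label{psi}
\delta_n\ge\E\log(\mu^2B_n+\lambda^2B_n')\ge\E\log(\mu^2B_n+\lambda^2)=\E\psi(B_n),
\end{equation}
where $\psi(b)=\log(\mu^2b+\lambda^2)-\mu^2\log b$. The second is Jensen's inequality given $B_n$, for the convex function $t\mapsto\log(\mu^2B_n+\lambda^2e^t)$ and the centered variable $\log B_n'$. Now
\begin{equation}\label{psi'}
\psi(1)=0,\qquad\psi'(b)=\frac{\lambda^2\mu^2(b-1)}{b(\mu^2b+\lambda^2)},
\end{equation}
so $\psi$ is nonnegative, and bounded away from $0$ outside each neighborhood of $1$. By Markov's inequality, $B_n\to1$ in probability.

\medskip\noindent\emph{Step 2: the map is nearly affine.}
Apply \eqref{sup} given $Y_n$, take expectations, and use the Cauchy--Schwarz inequality. For every $\epsilon>0$,
\begin{equation}\label{Eu}
\E\|u_n\|_\infty\le\epsilon+\big(1+s_n\sqrt{J_0}\big)\,\P(|B_n-1|>\epsilon)^{1/2}.
\end{equation}
Hence $\E\|u_n\|_\infty\to0$. Let $\tilde X_n$ be a conditionally independent copy of $X_n$ given the \emph{same} $Y_n$, and put
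\[
U_n=X_n-\tilde X_n,\qquad N_n=T_n(X_n)-T_n(\tilde X_n),\qquad m_n=\min\{g(T_n(X_n)),\,g(T_n(\tilde X_n))\}.
\]
Given $Y_n$, the variables $T_n(X_n)$ and $T_n(\tilde X_n)$ are independent standard Gaussians. So $(N_n,m_n)$ is independent of $Y_n$, its law does not depend on $n$, and $N_n\sim\mathcal N(0,2)$. Since $m_n>0$ and $\E U_n^2\le2l(0)$, the sequence $|U_n|/m_n$ is bounded in probability. By \eqref{chord},
\begin{equation}\label{close}
|s_nN_n-U_n|\le\|u_n\|_\infty\,|U_n|/m_n .
\end{equation}
Therefore $U_n-\sigma N_n\to0$ in probability. As $U_n+\sigma N_n$ is bounded in $L^2$, also $U_n^2-\sigma^2N_n^2\to0$ in probability.

\medskip\noindent\emph{Step 3: variance and divergence.}
Condition 2 says that the variables $(X_n-\E[X_n|Y_n])^2$ are uniformly integrable. The same holds with $\tilde X_n$ in place of $X_n$, and hence for $U_n^2$. Thus $U_n^2-\sigma^2N_n^2\to0$ in $L^1$. Conditioning on $Y_n$ gives
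\[
2\,\E|Z_n-\sigma^2|=\E\big|\E[U_n^2-\sigma^2N_n^2\,|\,Y_n]\big|\le\E|U_n^2-\sigma^2N_n^2|\to0,
\]
which is \eqref{c2}. Finally, by \eqref{D} and Jensen's inequality,
\begin{equation}\label{last}
0\le\E D(X_n|Y_n)\le\tfrac12\log(2\pi e\,\E Z_n)-h_n=\tfrac12\log\big(\E Z_n/s_n^2\big).
\end{equation}
The right side tends to $0$, which proves \eqref{c3}.\hfill$\square$

\section{Rate of Convergence}\label{sec:rate}
The inequalities \eqref{psi}, \eqref{Eu}, \eqref{close} and \eqref{last} each concern a single pair, so they also give a nonasymptotic estimate.

\begin{theorem}\label{rate}
Let $X$ have an absolutely continuous conditional density given $Y$, and suppose that $V=\E\V(X|Y)$ and $J_0=\E J(X|Y)$ are finite. For $\lambda\in(0,1)$ put
\[
s=e^{\E h(X|Y)-h(G)},\qquad
\delta=\E h(X*_\lambda X'|Y,Y')-\E h(X|Y),\qquad
\kappa=\frac{(1+s\sqrt{J_0})\sqrt{8\delta}}{\lambda\mu}.
\]
Then for every $R>0$,
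\[
2s^2\,\E D(X|Y)\le V-s^2\le18R^2\kappa^{1/4}+4\,\E L_{X|Y}(R).
\]
\end{theorem}

\begin{proof}
We use the notation of Section \ref{sec:proof} without the index $n$. Note that $\delta\ge0$ by \eqref{psi}. The first inequality follows from \eqref{last} and $\log t\le t-1$. For the second we may assume $\kappa<1$, since $V\le R^2+\E L_{X|Y}(R)$.

For $0<\epsilon<1$, \eqref{psi'} gives $\psi(1\pm\epsilon)\ge\lambda^2\mu^2\epsilon^2/8$. By \eqref{psi}, Markov's inequality and \eqref{Eu}, we get $\E\|u\|_\infty\le\epsilon+\kappa/\epsilon$. Taking the infimum over $\epsilon$ yields $\E\|u\|_\infty\le2\sqrt\kappa$.

Put $\theta=\|u\|_\infty/m$. The variable $m$ is independent of $Y$, and $\E m^{-1/2}\le2\int\sqrt g=2(8\pi)^{1/4}<9/2$. Hence $\E\sqrt{2\theta}\le9\kappa^{1/4}$. By \eqref{close}, the ratio $r=sN/U$ satisfies $|r-1|\le\theta$, so
\[
1-r^2\le\min\{1,2\theta\}\le\sqrt{2\theta}.
\]
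Consequently
\[
2(V-s^2)=\E\big[U^2(1-r^2)\big]\le4R^2\,\E\sqrt{2\theta}+\E\big[U^2\one_{\{|U|>2R\}}\big]\le36R^2\kappa^{1/4}+8\,\E L_{X|Y}(R).
\]
The last step uses $|U|\le2\max\{|X-\E[X|Y]|,\,|\tilde X-\E[X|Y]|\}$.
\end{proof}

\end{document}
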